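# Exact Conditions for Out-of-Distribution Binding via Simplicity

Claude

*Autonomous unpublished manuscript*

## Abstract

Image generators can combine attributes that never appeared together in training. Ge, Wang, Tang and Jin (2025) explain this by the hypothesis that the true model is the simplest one that fits the source domain, and they test it on the identity map. That map is additive in the attributes. Their images are not, because a color multiplies a mask. We ask when a multiplicative ground truth is the simplest model among sums of products of unrestricted width.

We answer this for two simplicity metrics. (1) Under the *nuclear norm* over the complex numbers, the center of mass of the truth must lie in the convex hull of the source. For binary attributes, this condition is always sufficient exactly when the source is a delta-matroid. On the source of Ge et al., we find the simplest real model explicitly. We also show that no convex, sign-symmetric cost recovers a generic truth from more than two of the $2^d$ possible base classes. (2) Under *weight decay*, training on combinations of at most $k$ attributes produces an all-or-nothing transition, which we locate up to a factor $1+o(1)$.

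## 1 Introduction

Generative models often render combinations of attributes that are absent from their training data (Okawa et al., 2023). A model that has seen a large blue disc, a large red disc and a small blue disc can draw a small red one. Many models fit the three training classes equally well, so something other than the data must select the fourth image.

Ge et al. (2025) propose that simplicity makes the selection. They assume that the true parameter minimizes a convex metric $R$ among all minimizers of the source loss, and they derive out-of-distribution (OOD) guarantees for the regularized maximum likelihood estimator (MLE). Their evidence for the assumption comes from replacing the image task by the identity map, trained on $\{000,100,010,001\}$. This replacement removes the interaction between color and size, known as *binding*. We put it back and ask:

> *For which sources, and which ground truths that bind attributes by multiplication, is the truth the simplest model?*

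We study models that are sums of products, so the truth needs only one unit. The answer turns out to depend on where the energy of the truth lies relative to the source.

**Our contributions.** Consider $d$ binary attributes and a truth $f(x)=\prod_i t_i^{x_i}$. We call $t_i$ the *gain* of attribute $i$.

1. **An exact law for convex costs.**
   - (a) Over $\mathbb C$, the least nuclear norm of a model that fits the source is at most $\|f\|e^{-D/2}$. Here $D$ is the relative entropy separating the convex hull of the source from the center of mass of $|f|^2$. Equality holds for every truth if and only if the source is a delta-matroid (Theorem 1).
   - (b) Over $\mathbb R$, on the source $\{0,e_1,\dots,e_d\}$, the truth is selected if and only if $\sum_i t_i^2/(1+t_i^2)\le1$. We identify the selected model in all other cases (Corollary 2).
   - (c) Any convex, sign-symmetric cost on functions selects a generic truth from at most two base classes (Theorem 3).

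2. **A sharp threshold for weight decay.** Let the source consist of the combinations with at most $k$ active attributes. For fixed $k$ and large $d$, the threshold is
$$\prod_i(1+t_i^2)=\gamma_k\,(k+1)^d\,\|t\|_2^{2k},\qquad \gamma_k:=e^k\prod_{j=1}^{k+1}j^{-2j/(k+1)}.$$
Below it, the simplest model is correct on all $2^d$ combinations. Above it, the simplest model captures an exponentially small fraction of the truth (Theorem 4).

Together, these results turn the simplicity hypothesis for binding into a condition that can be checked.

### 1.1 Related Work

**Compositional generalization and simplicity.** Ge et al. (2025) take the simplicity of the truth as an assumption, and Aaronson et al. (2026) develop a related account based on sparsity. Yang et al. (2025) analyze training dynamics on the identity task. Abbe et al. (2023) and Lippl and Stachenfeld (2025) describe how random-feature and kernel models extrapolate to unseen combinations. Binding by tensor products goes back to Smolensky (1990). Uselis et al. (2026) find multiplicative binding empirically in embedding models that generalize.

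**Rank-one tensor completion.** Our truth is a rank-one tensor observed on a deterministic pattern. Kahle et al. (2017) study which patterns determine such a tensor. Cosse and Demanet (2018) and Cifuentes and Li (2025) recover it by lifted semidefinite programs, and the former note that the nuclear norm can fail on a $2\times2$ matrix. For atomic norms, there are sufficient conditions under random sampling (Yuan and Zhang, 2016), error bounds on expanding patterns (Harris et al., 2023), and algorithms (Chen et al., 2026). To our knowledge, neither the exact criterion in Theorem 1 nor a sharp threshold like that in Theorem 4 was known.

The closest exact result we know is due to Tamaryan et al. (2010), who determine the nearest product states of generalized W states. Their result corresponds, by duality, to the boundary case of Corollary 2.

**Polytopes and entropy.** Our center of mass is a moment map. Its membership in a Newton polytope also defines the "classically allowed region" of Shiffman and Zelditch (2004). Lemma 8 is a form of entropic independence (Anari et al., 2021), and Alimohammadi et al. (2021) connect a stronger property to short polytope edges. Its proof uses pipage rounding and concavity along the rounding directions (Ageev and Sviridenko, 2004; Chekuri et al., 2010; Harvey and Olver, 2014). The competing model in Theorem 4 uses the interpolation device of border rank theory (Bini, 1980).

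## 2 Preliminaries

There are $d\ge2$ attributes with finite value sets $A_i$. Let $\mathcal X=A_1\times\dots\times A_d$, and let the source be a nonempty set $S\subseteq\mathcal X$. Scalars lie in $\mathbb K\in\{\mathbb R,\mathbb C\}$. We write $\|g\|^2=\sum_{x\in\mathcal X}|g(x)|^2$ and $\|g\|_S^2=\sum_{x\in S}|g(x)|^2$.

For binary attributes, $|x|$ is the number of ones and $B_k=\{x:|x|\le k\}$. The experiments of Ge et al. use $d=3$ and $S=B_1$.

A *product* is a function $x\mapsto\prod_iu_i(x_i)$. A model is a sum of products, called *units*:
$$f_\beta=\sum_{j=1}^m h_j,\qquad h_j(x)=\prod_{i=1}^du_{ji}(x_i),\qquad \beta=(u_{ji}).$$
The width $m$ is finite but unrestricted. A *truth* is a product $f$ with no zero values. We use the two metrics
$$R_{\rm wd}(\beta)=\frac1d\sum_{j,i}\|u_{ji}\|_2^2,\qquad R_{\rm nuc}(\beta)=\frac1d\sum_{j,i}\|u_{ji}\|_2^d .$$
Both are convex in $\beta$, and they coincide when $d=2$.

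For the statistical statements, $\mathbb K=\mathbb R$. We observe $n$ independent pairs $(x_a,y_a)$, with $x_a$ uniform on $S$ and $y_a=f(x_a)+N(0,1)$. The regularized MLE and its excess risk on $T=\mathcal X\setminus S$ are
$$\hat\beta_\lambda\in\arg\min_\beta\Big\{\frac1{2n}\sum_{a=1}^n(f_\beta(x_a)-y_a)^2+\lambda R(\beta)\Big\},\qquad \mathcal E(\beta)=\frac{\|f_\beta-f\|_T^2}{2|T|}.$$

## 3 Observations on Binding

We first relate the image task to products, and then solve the case of two attributes.

### 3.1 Binding in the image task

Take the discs of Ge et al. and fix the background to black. An image is then
$$\mathrm{color}(x_1)\otimes\mathrm{mask}(x_2).$$
The additive rule "large red $+$ small blue $-$ large blue" does not produce a small red disc. It leaves red minus blue on the ring between the two radii.

Such vector-valued problems reduce to scalar ones. Suppose that the values $u_{ji}(a)$ are vectors and that the products are tensor products. Project each $u_{ji}(a)$ onto the line through the corresponding true factor. This preserves an exact fit on $S$, and it strictly lowers both metrics unless it changes nothing. So a minimizer only chooses the amplitude with which each correct image is drawn, and the scalar truth is the norm of the true image.

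### 3.2 Two attributes

For $d=2$, both metrics induce the matrix nuclear norm. If $z$ is the predicted amplitude of the unseen class, then
$$\left\|\begin{pmatrix}1&t_2\\t_1&z\end{pmatrix}\right\|_*^2=1+t_1^2+t_2^2+z^2+2|z-t_1t_2| .$$
For positive gains, the unique minimizer is $z=\min\{1,t_1t_2\}$. It is correct exactly when $t_1t_2\le1$.

In the data of Ge et al., red and blue have equal norms, and the mean radius drops from $0.6$ in the base class to $0.4$. Thus $t_1t_2=2/3$, and the simplest model is correct. If the base class were the small disc, then $t_1t_2=3/2$. The simplest model would draw the unseen large red disc at two thirds of its true intensity.

## 4 Main Results

Section 4.1 sets up the problem. Section 4.2 treats costs that are convex in the function, and Section 4.3 treats weight decay. All proofs are in Appendix A.

### 4.1 Problem formulation

Let $c_j=\|h_j\|=\prod_i\|u_{ji}\|_2$. By the AM–GM inequality, the least value of $R$ over rescalings of the factors is
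$$\sum_jc_j^q,\qquad q=\begin{cases}1&\text{for }R_{\rm nuc},\\2/d&\text{for }R_{\rm wd}.\end{cases}\tag{1}$$
The first case gives the tensor nuclear norm (Friedland and Lim, 2018). The second gives a cost on functions that is nonconvex for $d\ge3$ (see Bazerque et al., 2013). In both cases, $\|f_\beta\|^q\le R(\beta)$.

Define
$$V_S(g):=\min\{R(\beta):f_\beta=g\text{ on }S\}.$$
A minimizer is a *simplest model*. We say that the truth $f$ is *simplest* if $V_S(f)=\|f\|^q$. We say that it is *selected* if every simplest model computes $f$ on all of $\mathcal X$. Selection is the hypothesis of Ge et al., read modulo the equivalence classes proposed in their conclusion.

Multiplying every unit by the same product of modulus one preserves both metrics. We therefore assume $f>0$.

Let $Q$ be the set of tuples $\nu=(\nu_1,\dots,\nu_d)$ in which $\nu_i$ is a probability vector on $A_i$. Identify $x\in\mathcal X$ with the vertex $(\delta_{x_1},\dots,\delta_{x_d})$ of $Q$. The *source polytope* is
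$$P:=\operatorname{conv}(S)\subseteq Q.$$
The *center of mass* $\mu\in Q$ of $f$ is the tuple of marginals of $f^2/\|f\|^2$. For binary attributes, we identify $Q$ with $[0,1]^d$, and then $\mu_i=t_i^2/(1+t_i^2)$.

An *additive* function $\ell(x)=\sum_i\ell_i(x_i)$ with real values extends affinely to $Q$. We call it a *slack* for $S$ if it is integer-valued on $\mathcal X$ and nonnegative on $S$. When $\mathbb K=\mathbb R$, we also require $\ell\le1$ on $S$.

### 4.2 Convex cost scenario

**Assumption A.**

- **A.1** Every value of every attribute occurs in $S$.
- **A.2** There are finitely many slacks $\ell$ such that the inequalities $\ell\ge0$ cut $P$ out of $Q$.

Over $\mathbb C$, Assumption A.2 always holds, because $P$ has integer vertices. Over $\mathbb R$, it holds for $S=B_1$, with the slack $1-|x|$.

It also holds over $\mathbb R$ for every source when $d=2$. For $I\subseteq A_1$, let $N(I)\subseteq A_2$ be the set of values paired with $I$ in $S$. By the weighted Hall theorem, the slacks $\mathbf 1[x_2\in N(I)]-\mathbf 1[x_1\in I]$ cut out $P$.

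**Theorem 1.** *Let $R=R_{\rm nuc}$, suppose that Assumption A holds, and put*
$$D:=\min_{\nu\in P}\sum_{i=1}^d\mathrm{KL}(\nu_i\,\|\,\mu_i).$$

1. *Every truth satisfies*
$$V_S(f)\le\|f\|\,e^{-D/2}.\tag{2}$$
*Hence $f$ can be simplest only if $\mu\in P$, and every simplest model has $\|f_\beta-f\|\ge(1-e^{-D/2})\|f\|$.*

2. *The following are equivalent:*
   - *(a) the endpoints of every edge of $P$ differ in at most two attributes;*
   - *(b) equality holds in (2) for every truth;*
   - *(c) every truth with $\mu\in P$ is simplest.*

3. *Suppose that (a) holds, that $\mu$ lies in the interior of $P$ relative to $Q$, and that no other product agrees with $f$ on $S$. Then $f$ is selected.*

We make four remarks.

- **Delta-matroids.** For binary attributes, (a) says exactly that $S$ is a delta-matroid (Bouchet, 1987; Gelfand and Serganova, 1987). Every ball $B_k$ qualifies. Over $\mathbb C$, the truth is therefore simplest on $B_k$ if and only if $\sum_i\mu_i\le k$.

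- **Long edges.** The chain $\{000,100,110,111\}$ determines every truth among products and satisfies Assumption A over both fields. Its polytope has an edge from $000$ to $111$. So some truths with $\mu\in P$ are not simplest.

- **Matrices.** For $d=2$, condition (a) is automatic. Let $u,v$ be unit vectors with no zero entries. Then $uv^\top$ is a completion of least nuclear norm if and only if $\sum_{a\in I}|u_a|^2\le\sum_{b\in N(I)}|v_b|^2$ for all $I$.

- **The field.** Neither (a)$\Rightarrow$(c) nor part 3 uses A.2, but part 1 needs it. Over $\mathbb R$, take $d=3$, $S=B_2$ and $t_i=\sqrt3$, so that $\sum_i\mu_i=9/4>2$. The function $Z(x)=\cos(\pi|x|/2)$ is supported on $S$. Every real product satisfies $|\langle Z,h\rangle|=|\operatorname{Re}\prod_i(u_i(0)+\mathrm i\,u_i(1))|\le\|h\|$, with equality at $f$. So $f$ is simplest although $\mu\notin P$.

On the source of Ge et al., we can also describe the simplest model when it is wrong.

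**Corollary 2.** *Let $R=R_{\rm nuc}$, $\mathbb K=\mathbb R$, $S=B_1$ and $f(x)=\prod_it_i^{x_i}$. Let $\theta$ be the largest number in $(0,1]$ such that*
$$\sum_{i=1}^d\frac{\theta^2t_i^2}{1+\theta^2t_i^2}\le1 .$$
*Every simplest model computes*
$$g(x)=\theta^{2\lfloor|x|/2\rfloor}f(x).$$
*In particular, $f$ is selected if and only if $\sum_it_i^2/(1+t_i^2)\le1$.*

For three attributes with unit gains, $\theta^2=1/2$. All four unseen classes are then drawn at half amplitude.

The base class matters for other convex costs as well. For $v\in\{0,1\}^d$, let $S_v$ consist of $v$ and its $d$ neighbors.

**Theorem 3.** *Let $\rho:\mathbb R^{\{0,1\}^d}\to\mathbb R$ be convex, with $\rho(g)>\rho(0)$ for $g\ne0$. Suppose that $\rho$ is invariant under multiplication by $\pm1$-valued products. Then for Lebesgue-almost every $(c,y)\in\mathbb R^{1+d}$, the truth $f(x)=e^{c+\langle y,x\rangle}$ is the unique minimizer of $\rho$ on $\{g:g=f\text{ on }S_v\}$ for at most two vertices $v$.*

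The theorem covers, for example, the nuclear $p$-norms and sums of nuclear norms of unfoldings. The number two is sharp: by Corollary 2, the nuclear norm attains it whenever $\mu$ is close to $(1/2,0,\dots,0)$.

### 4.3 Weight decay scenario

Since $\sum_jc_j^q\ge(\sum_jc_j)^q$, every truth selected by $R_{\rm nuc}$ is also selected by $R_{\rm wd}$. We now determine how much further weight decay reaches.

**Assumption B.** We have $\mathbb K=\mathbb R$, $S=B_k$ and $f(x)=\prod_it_i^{x_i}$, with $1/K\le t_i\le K$. The numbers $k\ge1$ and $K\ge1$ do not depend on $d$.

**Theorem 4.** *Let $R=R_{\rm wd}$, suppose that Assumption B holds, and put*
$$M:=\sqrt{\gamma_k}\,(k+1)^{d/2}\,\|t\|_2^k,\qquad\gamma_k=e^k\prod_{j=1}^{k+1}j^{-2j/(k+1)}.$$
*As $d\to\infty$, uniformly in $t$,*
$$V_S(f)^{d/2}=\min\{\|f\|,\ (1+o(1))M\}.$$
*Moreover, for every $\varepsilon>0$ and all $d\ge d_0(k,K,\varepsilon)$:*

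1. *If $\|f\|\le(1-\varepsilon)M$, then $f$ is selected, and every simplest model has exactly one nonzero unit.*
2. *If $\|f\|\ge(1+\varepsilon)M$, then every simplest model satisfies $\|f_\beta\|\le d^C$, where $C=C(k,K)$.*

In the second case $\|f\|$ is exponentially large, so the simplest model is asymptotically no better than predicting zero. The theorem has three further consequences.

- **The source of Ge et al.** Here $\gamma_1=e/4$. The transition occurs when the *average* energy of all combinations reaches $e/4$ times the *total* energy of the training combinations.

- **Equal gains.** If every gain equals a fixed $t$ and $d$ is large, weight decay selects the truth if and only if $t^2\le k$. The complex nuclear norm requires $t^2\le k/(d-k)$.

- **Base classes.** For large $d$, every truth close enough to a nonzero constant is selected from all $2^d$ sources $S_v$. By Theorem 3, no convex, sign-symmetric cost on functions does this.

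Finally, we transfer these results to the estimator of Ge et al.

**Corollary 5.** *Fix $d\ge3$ binary attributes, a real truth $f$, and a source with $B_1\subseteq S\ne\mathcal X$. Let $\lambda=\sqrt{\log n/n}$. There are constants $c,C,n_0>0$, depending on $f$ and $S$, such that for $n\ge n_0$ the following hold with probability at least $1-n^{-10}$.*

1. *If $R=R_{\rm wd}$ and $f$ is selected, then $\mathcal E(\hat\beta_\lambda)\le C\log n/n$.*
2. *If $R=R_{\rm nuc}$ and $S=B_1$, then $\|f_{\hat\beta_\lambda}-g\|^2\le C\log n/n$, with $g$ as in Corollary 2.*
3. *For either metric, if $f$ is not simplest, then $\mathcal E(\hat\beta_\lambda)\ge c$.*

## 5 Conclusion

For multiplicative truths, a source can determine the correct rule among all products and still fail to make it the simplest model. Under the nuclear norm, the outcome is governed by the center of mass of the truth and by the edges of the source polytope. Weight decay tolerates much larger gains, up to a sharp threshold beyond which it fails completely.

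**Discussion on scope.** Our results concern global minimizers in sums of products. They do not describe gradient descent or a diffusion architecture. The truth is a single product, which covers color and size on a black background. A variable background adds a second product, and we do not treat that case. We also leave open the exact criterion for the real nuclear norm when Assumption A.2 fails.

## References

Aaronson, S., Lee, L. L., and Li, J. (2026). Sparsity and out-of-distribution generalization. arXiv:2603.07388.

Abbe, E., Bengio, S., Lotfi, A., and Rizk, K. (2023). Generalization on the unseen, logic reasoning and degree curriculum. *ICML*.

Ageev, A. and Sviridenko, M. (2004). Pipage rounding: a new method of constructing algorithms with proven performance guarantee. *J. Comb. Optim.*, 8.

Alimohammadi, Y., Anari, N., Shiragur, K., and Vuong, T.-D. (2021). Fractionally log-concave and sector-stable polynomials. arXiv:2102.02708.

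Anari, N., Jain, V., Koehler, F., Pham, H. T., and Vuong, T.-D. (2021). Entropic independence I. arXiv:2106.04105.

Bazerque, J. A., Mateos, G., and Giannakis, G. B. (2013). Rank regularization and Bayesian inference for tensor completion and extrapolation. *IEEE Trans. Signal Process.*, 61.

Bini, D. (1980). Relations between exact and approximate bilinear algorithms. Applications. *Calcolo*, 17.

Bouchet, A. (1987). Greedy algorithm and symmetric matroids. *Math. Programming*, 38.

Chekuri, C., Vondrák, J., and Zenklusen, R. (2010). Dependent randomized rounding via exchange properties of combinatorial structures. *FOCS*.

Chen, R., Zhang, N., and Jiang, B. (2026). Tensor nuclear norm minimization with linear constraints. arXiv:2609.33219.

Cifuentes, D. and Li, Z. (2025). Solving exact and noisy rank-one tensor completion with semidefinite programming. arXiv:2511.06062.

Cosse, A. and Demanet, L. (2018). Stable rank one matrix completion is solved by two rounds of semidefinite programming relaxation. arXiv:1801.00368.

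Friedland, S. and Lim, L.-H. (2018). Nuclear norm of higher-order tensors. *Math. Comp.*, 87.

Ge, J., Wang, A., Tang, S., and Jin, C. (2025). Principled out-of-distribution generalization via simplicity. arXiv:2505.22622.

Gelfand, I. M. and Serganova, V. V. (1987). Combinatorial geometries and torus strata on homogeneous compact manifolds. *Russian Math. Surveys*, 42.

Harris, K. D., López, O., Read, A., and Zhu, Y. (2023). Spectral gap-based deterministic tensor completion. arXiv:2306.06262.

Harvey, N. and Olver, N. (2014). Pipage rounding, pessimistic estimators and matrix concentration. *SODA*.

Kahle, T., Kubjas, K., Kummer, M., and Rosen, Z. (2017). The geometry of rank-one tensor completion. arXiv:1605.01678.

Lippl, S. and Stachenfeld, K. (2025). When does compositional structure yield compositional generalization? A kernel theory. arXiv:2405.16391.

Okawa, M., Lubana, E. S., Dick, R., and Tanaka, H. (2023). Compositional abilities emerge multiplicatively. *NeurIPS*.

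Shiffman, B. and Zelditch, S. (2004). Random polynomials with prescribed Newton polytope. *J. Amer. Math. Soc.*, 17.

Smolensky, P. (1990). Tensor product variable binding and the representation of symbolic structures in connectionist systems. *Artificial Intelligence*, 46.

Szegő, G. (1975). *Orthogonal Polynomials*, 4th edition. AMS.

Tamaryan, S., Sudbery, A., and Tamaryan, L. (2010). Duality and the geometric measure of entanglement of general multiqubit W states. arXiv:1002.3049.

Uselis, A., Koishigarina, D., and Oh, S. J. (2026). How can embedding models bind concepts? arXiv:2605.31503.

Yang, Y., Park, C. F., Lubana, E. S., Okawa, M., Hu, W., and Tanaka, H. (2025). Swing-by dynamics in concept learning and compositional generalization. arXiv:2410.08309.

Yuan, M. and Zhang, C.-H. (2016). On tensor completion via nuclear norm minimization. *Found. Comput. Math.*, 16.

## A Proofs for Section 4

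We first check that the minima are attained. If there are more than $2|S|$ nonzero units, then $\sum_j\alpha_jh_j=0$ on $S$ for some real $\alpha\ne0$. The function $\tau\mapsto\sum_j((1+\tau\alpha_j)c_j)^q$ is concave and nonnegative on the interval where all $1+\tau\alpha_j\ge0$. At some finite endpoint it is therefore no larger than at $\tau=0$. Moving there removes a unit and preserves the values on $S$.

So width $2|S|$ suffices, and coercivity gives minimizers for $V_S$ and for the regularized MLE. At any minimizer, of any width, $R$ equals (1).

### A.1 Proofs of Theorem 1 and Corollary 2

In this section $R=R_{\rm nuc}$. Then $V_S$ is a norm on $\mathbb K^S$, invariant under multiplication by products of modulus one. For $\nu\in Q$, define
$$\psi_\nu(x)=\prod_i\nu_i(x_i)^{1/2}.$$
This product has norm one, and $f=\|f\|\psi_\mu$.

For $\varrho\in(0,1)$, let $\omega$ be a random element of $\mathbb K$ of modulus one. Its density with respect to the uniform law is $(1-\varrho^2)/|1-\varrho\omega|^2$ if $\mathbb K=\mathbb C$, and $1+\varrho\omega$ if $\mathbb K=\mathbb R$. Both densities are at least $(1-\varrho)/2$.

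For every slack $\ell$, the function $\omega^\ell$ is a product of modulus one, and
$$\mathbb E\,\omega^{\ell(s)}=\varrho^{\ell(s)},\qquad\mathbb E_{\rm unif}\,\omega^{\ell(s)}=\mathbf 1[\ell(s)=0]\qquad(s\in S).\tag{3}$$

**Lemma 6.** *Under A.2, if $\ell$ is additive and nonnegative on $S$, then $V_S(e^{-\ell}g)\le V_S(g)$ for all $g$.*

*Proof.* If $\ell$ is a positive multiple of a slack, this follows from (3), convexity and invariance. The indicators $\mathbf 1[x_i=a]$ are slacks, and they cut $Q$ out of its affine hull. By A.2 and Farkas' lemma, a general $\ell$ is therefore a nonnegative constant plus a nonnegative combination of slacks. Apply the first case to each term in turn. ∎

**Lemma 7.** *Let $\nu\in Q$, let $\ell$ be a slack for $S$ with $\ell(\nu)=0$, and let $S'=\{s\in S:\ell(s)=0\}$ be nonempty. If $V_S(\psi_\nu)\ge1$, then $V_{S'}(\psi_\nu)\ge1$.*

*Proof.* By (3), $\psi_\nu=\mathbb E[\omega^\ell\varrho^{-\ell}\psi_\nu]$ on $S$. Put $\epsilon=(1-\varrho)/2$. The law of $\omega$ is a mixture in which the uniform law has weight $\epsilon$. Hence
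$$1\le\epsilon\,V_S(\psi_\nu\mathbf 1_{S'})+(1-\epsilon)\,\|\varrho^{-\ell}\psi_\nu\| .$$
Under the distribution $\psi_\nu^2$, the mean of $\ell$ is $\ell(\nu)=0$. Thus $\|\varrho^{-\ell}\psi_\nu\|=1+O(\epsilon^2)$, and letting $\epsilon\to0$ gives $V_S(\psi_\nu\mathbf 1_{S'})\ge1$.

If $f_\beta=\psi_\nu$ on $S'$, then $\mathbb E_{\rm unif}[\omega^\ell f_\beta]=\psi_\nu\mathbf 1_{S'}$ on $S$. Therefore $R(\beta)\ge V_S(\psi_\nu\mathbf 1_{S'})\ge1$. ∎

For nonnegative functions $w_i$ on $A_i$, put
$$\Phi_w(\nu)=\prod_i\langle\nu_i,w_i\rangle^{1/2}.$$
The geometric mean of two nonnegative affine functions is concave. So $\Phi_w$ is concave on every segment of $Q$ along which at most two marginals vary.

**Lemma 8.** *Under condition (a), for each $\nu\in P$ there is a random $X\in S$ with marginals $\nu$ such that $\mathbb E\,\Phi_w(X)\le\Phi_w(\nu)$ for all $w$.*

*Proof.* We use induction on the dimension of the smallest face $F$ of $P$ that contains $\nu$. If $F$ is a vertex, take $X=\nu$.

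Otherwise, choose an edge of $F$. The line through $\nu$ parallel to this edge meets the relative boundary of $F$ at two points $\nu^\pm$. Write $\nu=p\nu^++(1-p)\nu^-$, and mix the laws for $\nu^\pm$ with these weights. By (a), at most two marginals vary along the line. Hence
$$\mathbb E\,\Phi_w(X)\le p\,\Phi_w(\nu^+)+(1-p)\,\Phi_w(\nu^-)\le\Phi_w(\nu).\qquad∎$$

**Proof of Theorem 1.** Let $\nu$ attain $D$. All its entries are positive. Otherwise, by A.1, the relative entropy would have derivative $-\infty$ in the direction of the barycenter of $S$. Define
$$\ell(x)=\frac12\sum_i\log\frac{\nu_i(x_i)}{\mu_i(x_i)},\qquad\text{so that}\qquad f=\|f\|e^{-\ell}\psi_\nu,\quad\ell(\nu)=D/2.\tag{4}$$

*Part 1.* First-order optimality of $\nu$ gives $\ell\ge D/2$ on $S$. Lemma 6, applied to $\ell-D/2$ and $\psi_\nu$, gives (2). The error bound follows because a simplest model has $\|f_\beta\|\le V_S(f)$.

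*Part 2, (a)$\Rightarrow$(b).* Suppose that $\sum_jh_j=f$ on $S$. Let $\Phi_j$ be $\Phi_w$ with $w_i=|u_{ji}|^2/\nu_i$. Then $\Phi_j(x)=|h_j(x)|/\psi_\nu(x)$ and $\Phi_j(\nu)=c_j$.

For any random $X\in S$ with marginals $\nu$, Jensen's inequality and (4) give
$$\|f\|e^{-D/2}\le\mathbb E\,\frac{f(X)}{\psi_\nu(X)}\le\sum_j\mathbb E\,\Phi_j(X).\tag{5}$$
For the $X$ of Lemma 8, the right side is at most $\sum_jc_j$. This proves $V_S(f)\ge\|f\|e^{-D/2}$, without using A.2.

*Part 2, (b)$\Rightarrow$(c).* If $\mu\in P$, then $D=0$.

*Part 2, (c)$\Rightarrow$(a).* By A.1, the points of $P$ with positive entries are dense in $P$. So (c) and continuity give $V_S(\psi_\sigma)=1$ for all $\sigma\in P$.

Let $\sigma$ be the midpoint of an edge $[s,s']$ whose endpoints differ in $p$ attributes. Apply Lemma 7 successively to those defining slacks of $P$, including the indicators, that vanish at $\sigma$. A slack for $S$ remains a slack for each subset of $S$, and these slacks together cut out the edge. Indicators of points are products of norm one, so
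$$1\le V_{\{s,s'\}}(\psi_\sigma)\le\psi_\sigma(s)+\psi_\sigma(s')=2^{1-p/2}.$$
Thus $p\le2$.

*Part 3.* We first record an equality condition. Assume (a), and suppose that $\sum_jh_j=f$ on $S$ with $\sum_jc_j=\|f\|e^{-D/2}$. Let $\nu^\pm\in P$ have midpoint $\nu$ and differ in at most two marginals. Use in (5) the equal mixture of the laws that Lemma 8 gives for $\nu^\pm$. By concavity, this forces
$$\Phi_j(\nu^+)+\Phi_j(\nu^-)=2\Phi_j(\nu)\qquad\text{for every }j.\tag{6}$$

In part 3, the point $\nu=\mu$ is interior, so any one marginal can be perturbed in any direction. Since the square root is strictly concave, (6) shows that $|u_{ji}|^2/\mu_i$ is constant for every nonzero unit $j$ and every $i$. Thus $|h_j|=c_j\psi_\mu$.

On $S$ we now have $\sum_jh_j=f=\sum_j|h_j|$, so $h_j=c_j\psi_\mu$ there. For each nonzero unit, the product $\|f\|h_j/c_j$ agrees with $f$ on $S$, and hence everywhere. Summing over $j$ gives $f_\beta=f$. ∎

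**Proof of Corollary 2.** The case $d=2$ is Section 3.2, where $\theta^2=\min\{1,1/(t_1t_2)\}$. Let $d\ge3$. If $\sum_i\mu_i<1$, apply part 3 of Theorem 1, since the values on $B_1$ determine $f$ among products.

Otherwise, put $\nu_i=\theta^2t_i^2/(1+\theta^2t_i^2)$, so that $\sum_i\nu_i=1$. The function $\ell$ in (4) is $|x|\log\theta$ plus a constant. It satisfies $\ell(0)\ge\ell(e_i)=\ell(\nu)$, so $\nu$ attains $D$ by convexity.

Take a simplest model. By Theorem 1, $\sum_jc_j=\|f\|e^{-D/2}$. For a nonzero unit $j$, write
$$\Phi_j(\nu+z)=c_j\prod_i(1+\alpha_iz_i)^{1/2}.$$
Apply (6) to $\nu^\pm=\nu\pm\delta(e_i-e_{i'})$ with $\delta$ small. The equality case of AM–GM gives $\alpha_i=-\alpha_{i'}$ for all $i\ne i'$. Since $d\ge3$, every $\alpha_i$ vanishes, and $|h_j|=c_j\psi_\nu$.

By (4), $\sum_j|h_j(e_i)|=f(e_i)=\sum_jh_j(e_i)$. So each nonzero unit is positive at every $e_i$. Its sign pattern is a real product, and must therefore be $1$ or $(-1)^{|x|-1}$.

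Since $\psi_\nu$ is proportional to $\theta^{|x|}f$, the ratio $f_\beta(x)/(\theta^{|x|}f(x))$ depends only on the parity of $|x|$. Evaluating at $0$ and $e_1$ shows that it is $1$ for even $|x|$ and $1/\theta$ for odd $|x|$. ∎

### A.2 Proof of Theorem 3

Write $f=e^a$ with $a$ affine, and put $F(a)=\rho(e^a)$. The function $F$ is locally Lipschitz, so it is differentiable almost everywhere. At a point of differentiability, convexity of $s\mapsto\rho(sf)$ gives $dF_a(1)\ge\rho(f)-\rho(0)>0$. Hence there is a point $\bar\mu\in\mathbb R^d$ such that
$$dF_a(\ell)=dF_a(1)\,\ell(\bar\mu)\qquad\text{for all affine }\ell .$$

For an affine $\ell$ with integer values on the cube and $\tau>0$, put
$$g_\tau=\Big(\frac{1+e^{-\tau}}2+\frac{1-e^{-\tau}}2(-1)^\ell\Big)e^{\tau\ell}f .$$
Convexity and invariance give $\rho(g_\tau)\le F(a+\tau\ell)$. Also, $g_\tau=f$ wherever $\ell\in\{0,1\}$. Taking $\ell=x_i$ and $\ell=1-x_i$ shows that $\bar\mu\in[0,1]^d$.

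Let $U_v$ be the set of $a$ for which $e^a$ is the unique minimizer from $S_v$. It is a Borel set. Indeed, by convexity, it is the intersection over integers $N\ge1$ of the open sets on which
$$\min\{\rho(e^a+z):z|_{S_v}=0,\ \|z\|=1/N\}>\rho(e^a).$$

Let $\ell_v$ be the affine function equal to $1-\|x-v\|_1$ on $[0,1]^d$. For $\ell=\ell_v$, the function $g_\tau$ agrees with $f$ on $S_v$, and it equals $e^{-2\tau}f$ at distance two from $v$. Therefore
$$F(a)<F(a+\tau\ell_v)\qquad(a\in U_v,\ \tau>0).\tag{7}$$

Let $N_v$ be the set of points $a\in U_v$ at which $F$ is differentiable and $dF_a(\ell_v)=0$. We claim that $N_v$ is null. Suppose that $a$ and $a+\tau\ell_v$ both lie in $N_v$, with $\tau>0$. Let $H(s)$ be the infimum of $\rho(g)$ over all $g$ that equal $sf(v)$ at $v$ and agree with $f$ at the neighbors of $v$.

The function $H$ is convex. Moreover, $H(e^\sigma)\le F(a+\sigma\ell_v)$ for all $\sigma$, with equality at $\sigma=0$ and $\sigma=\tau$. So the right derivative of $H$ at $e^\tau$ is at most zero. Convexity then gives $H(1)\ge H(e^\tau)$, which contradicts (7). Thus $N_v$ meets each line parallel to $\ell_v$ at most once, and the claim follows from Fubini's theorem.

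Outside a null set, $a\in U_v$ now implies $dF_a(\ell_v)>0$, that is, $\|\bar\mu-v\|_1<1$. Any two such vertices are adjacent. The cube has no triangles, so there are at most two of them. ∎

### A.3 Proof of Theorem 4

In this section, constants and $o(1)$ terms depend only on $k$ and $K$, and $d$ is large. Write
$$r=k+1,\quad q=2/d,\quad E=\|t\|_2\asymp\sqrt d,\quad\Gamma=\sqrt{\gamma_k}\,E^k,\quad G=\|f\|^q\le1+K^2,\quad V=V_S(f).$$
Thus $M^q=r\Gamma^q$.

We use Stieltjes' extremal property of the zeros of Hermite polynomials, together with the formula for their discriminant (Szegő, 1975, §§6.7 and 6.71):
$$\min_{w\in\mathbb R^r}\Big\{\frac12\sum_jw_j^2-\sum_{j\ne l}\log|w_j-w_l|\Big\}=\frac{r(r-1)}2-\sum_{j=1}^rj\log j=\frac r2\log\gamma_k .\tag{8}$$
The second sum runs over ordered pairs. The minimum is attained at the zeros of the degree-$r$ Hermite polynomial for the weight $e^{-w^2/2}$.

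**Lemma 9.** *We have $V\le\min\{G,\ r((1+o(1))\Gamma)^q\}$.*

*Proof.* The truth itself costs $G$. For the second bound, let $w$ attain (8), and set
$$h_j(x)=L_j\,(w_j/E)^{|x|}f(x),\qquad L_j=\prod_{l\ne j}\frac{E-w_l}{w_j-w_l},$$
with $0^0=1$. Lagrange interpolation gives $\sum_jL_jw_j^p=E^p$ for $0\le p\le k$. Hence $\sum_jh_j=f$ on $B_k$. Moreover,
$$c_j=|L_j|\prod_i\Big(1+\frac{w_j^2t_i^2}{E^2}\Big)^{1/2}\le(1+o(1))E^k\alpha_j,\qquad\alpha_j=\frac{e^{w_j^2/2}}{\prod_{l\ne j}|w_j-w_l|}.$$
As $q\to0$, the power mean $(r^{-1}\sum_j\alpha_j^q)^{1/q}$ tends to the geometric mean of the $\alpha_j$. By (8), this geometric mean is $\sqrt{\gamma_k}$. ∎

The next lemma shows that $k$ units cannot fit the source unless one of them is nearly as large as the truth.

**Lemma 10.** *If products $h_1,\dots,h_k$ satisfy $\|f-\sum_jh_j\|_S\le d^{-k}/2$, then $\max_j\|h_j\|\ge d^{-k}\|f\|/C$.*

*Proof.* Discard the zero products. Let $z_i$ and $z_{ji}$ be the factors of $f$ and $h_j$, normalized to unit vectors in $\mathbb R^2$. Then $z_i(0)\ge(1+K^2)^{-1/2}$ and $\prod_iz_i(0)=1/\|f\|$.

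Call coordinate $i$ *misaligned* for $j$ if the angle between the lines of $z_i$ and $z_{ji}$ has sine at least $1/d$. Call $j$ *far* if it has at least $k$ misaligned coordinates. Choose greedily distinct misaligned coordinates $i_j$, one for each far $j$.

Let $\phi_{i_j}$ be a unit vector orthogonal to $z_{ji_j}$, and let $\phi_i=(1,0)$ at all other coordinates. The product $\phi$ of these factors has norm one and is supported on $B_k$. It is orthogonal to every far unit, and
$$|\langle\phi,f\rangle|=\prod_{j\text{ far}}|\langle\phi_{i_j},(1,t_{i_j})\rangle|\ge d^{-k}.$$

Suppose that $j$ is not far. At all but at most $2k$ coordinates, $\phi_i=(1,0)$ and
$$|z_{ji}(0)|\le z_i(0)+1/d\le(1+C/d)\,z_i(0).$$
At the remaining coordinates, $|\langle\phi_i,z_{ji}\rangle|\le1\le Cz_i(0)$. Hence $|\langle\phi,h_j\rangle|\le C\|h_j\|/\|f\|$. Pairing $f-\sum_jh_j$ with $\phi$ gives $d^{-k}/2\le Ck\max_j\|h_j\|/\|f\|$. ∎

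**Proof of Theorem 4.** Take any simplest model. Order its units so that $c_1\ge c_2\ge\cdots$, and add zero units if necessary. Lemma 9 gives $V\le r+o(1)$, so $c_{r+1}^q\le V/(r+1)\le1-1/(2r+2)$. Consequently,
$$\zeta:=\sum_{j>r}c_j\le c_{r+1}^{1-q}\,V\le e^{-d/C}.\tag{9}$$

**Case 1: $c_1\ge d^{-k-1}\|f\|$.** We show that the model is the single unit $f$.

Let $\eta=\sum_{j\ge2}c_j$. Since $c_1^q\ge G-o(1)$ and $V\le G$, we have $\eta^q\le\sum_{j\ge2}c_j^q=o(1)$. In particular, $\eta=o(1)$.

On $B_1$, we have $|h_1-f|\le\eta$. So $h_1(0)=1+O(\eta)$, and the gains of $h_1$ are $b_i=t_i+O(\eta)$. Therefore
$$c_1^q=|h_1(0)|^q\prod_i(1+b_i^2)^{1/d}\ge G-C\eta .$$
It follows that $G\ge V\ge G-C\eta+\eta^q$. Since $q\le1/2$ and $\eta=o(1)$, this forces $\eta=0$. Thus $h_1=f$ and $V=G$.

**Case 2: $c_1<d^{-k-1}\|f\|$.** We show that $\|f_\beta\|\le d^C$ and $V\ge r((1-o(1))\Gamma)^q$.

*Step 1: the first $r$ units have polynomial size.* By Lemma 10, no $k$ of the units fit $f$ on $S$ to within $d^{-k}/2$. Leaving out one of the first $r$ units and using (9), we obtain
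$$c_j\ge\|h_j\|_S\ge d^{-k}/4\qquad(j\le r).\tag{10}$$
By AM–GM and Lemma 9, $\prod_{j\le r}c_j\le(2\Gamma)^r$. Together with (10), this gives $c_1\le d^C$. Hence $\|f_\beta\|\le rc_1+\zeta\le d^C$, after enlarging $C$.

*Step 2: almost all their gains are small.* For $j\le r$, let $N_j$ count the coordinates with $|u_{ji}(1)|>d^{-1/4}|u_{ji}(0)|$. Each $s\in S$ is zero on at least $N_j-k$ of them, so
$$|h_j(s)|\le c_j\,(1+d^{-1/2})^{-(N_j-k)/2}.$$
Both $|S|$ and $c_j$ are polynomially bounded, so (10) implies $N_j\le C\sqrt d\log d$.

Let $I$ be the set of coordinates counted for no $j\le r$, and let $E_I^2=\sum_{i\in I}t_i^2$. Then $E_I=(1-o(1))E$. For $j\le r$ and $i\in I$, define
$$a_j=h_j(0),\qquad b_{ji}=\frac{u_{ji}(1)}{u_{ji}(0)},\qquad w_{ji}=\frac{E_I\,b_{ji}}{t_i},\qquad\pi_i=\frac{t_i^2}{E_I^2}.$$
Then $|b_{ji}|\le d^{-1/4}$. With $\kappa=1-d^{-1/2}$, we have
$$c_j\ge|a_j|\prod_{i\in I}(1+b_{ji}^2)^{1/2}\ge|a_j|\exp\Big(\frac\kappa2\sum_{i\in I}\pi_iw_{ji}^2\Big).\tag{11}$$

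*Step 3: isolating one unit.* From here on, $j$ and $l$ range over $\{1,\dots,r\}$. Fix $j$, and choose distinct coordinates $i_l\in I$ for $l\ne j$. Let $\phi$ be the product with factor $(-b_{li_l},1)$ at $i_l$ and factor $(1,0)$ elsewhere.

This product is supported on $S$, has bounded norm, and is orthogonal to $h_l$ for each $l\ne j$. Pair it with the constraint $f_\beta=f$ on $S$. By (9),
$$a_j\prod_{l\ne j}(b_{ji_l}-b_{li_l})=\prod_{l\ne j}(t_{i_l}-b_{li_l})+O(\zeta)=(1+o(1))\prod_{l\ne j}t_{i_l}.$$
Every factor on the left is therefore nonzero. Uniformly in the chosen coordinates,
$$\log|a_j|=k\log E-\sum_{l\ne j}\log|w_{ji_l}-w_{li_l}|+o(1).\tag{12}$$

*Step 4: averaging.* Partition a circle of length one into arcs of lengths $\pi_i$, each shorter than $1/k$. Place $k$ equally spaced points with a uniformly random rotation, and let the $i_l$ be the arcs that contain them. These coordinates are distinct, and each has law $\pi$.

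Average (12), insert the result into (11), and sum over $j$. This gives
$$\sum_{j\le r}\log c_j\ge rk\log E+\sum_{i\in I}\pi_i\Big(\frac\kappa2\sum_jw_{ji}^2-\sum_{j\ne l}\log|w_{ji}-w_{li}|\Big)-o(1).$$
Apply (8) to the vector $(\sqrt\kappa\,w_{ji})_j$. Each bracket is at least $\frac r2\log\gamma_k+\frac{rk}2\log\kappa$. Thus $\sum_{j\le r}\log c_j\ge r\log\Gamma-o(1)$, and AM–GM gives $V\ge r((1-o(1))\Gamma)^q$.

**Conclusion.** The two cases and Lemma 9 give the formula for $V^{d/2}$. If $\|f\|\le(1-\varepsilon)M$, then Case 2 contradicts $V\le G$. If $\|f\|\ge(1+\varepsilon)M$, then Case 1 contradicts Lemma 9. This proves parts 1 and 2. ∎

### A.4 Proof of Corollary 5

Write $\hat f=f_{\hat\beta_\lambda}$, $\hat R=R(\hat\beta_\lambda)$, $V=V_S(f)$ and $\delta=\|\hat f-f\|_S$. For large $n$, binomial and Gaussian tail bounds give the following with probability at least $1-n^{-10}$. Each $s\in S$ has empirical frequency at least $1/(2|S|)$, and the sum of the noise terms at $s$ is at most $Cn\lambda$ in absolute value.

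On this event, comparison with a simplest model for $f$ gives
$$c\,\delta^2+\lambda(\hat R-V)\le C\lambda\delta.\tag{13}$$
Since $\hat R\ge0$, it follows that $\delta\to0$ and $\hat R\le V+C\delta$. All limits here are uniform on the event.

*Part 1.* The functions $\hat f$ are bounded, because $\|\hat f\|^q\le\hat R$. Any limit point $g$ agrees with $f$ on $S$. Adding one unit for each point of $\mathcal X$ gives
$$V_{\mathcal X}(g)\le\hat R+\sum_x|g(x)-\hat f(x)|^q.$$
In the limit, $V_{\mathcal X}(g)\le V$. Since $f$ is selected, $g=f$. Thus $\hat f\to f$.

Order the units of $\hat\beta_\lambda$ by size, and put $\eta=\sum_{j\ge2}c_j$. We have $q<1$ and $\|\hat f\|\le\sum_jc_j\le c_1^{1-q}\hat R$. Hence $c_1\ge\|f\|-o(1)$, and $\eta^q\le\hat R-c_1^q\to0$.

A product that is nonzero at the origin depends smoothly on its values on $B_1$. So $\|h_1-f\|\le C(\eta+\delta)$, and for large $n$,
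$$\hat R\ge V-C(\eta+\delta)+\eta^q\ge V-C\delta+\eta .$$
Now (13) gives $c\delta^2+\lambda\eta\le C\lambda\delta$. Therefore $\delta,\eta\le C\lambda$, and $\|\hat f-f\|\le C\lambda$.

*Part 2.* The estimator is a simplest model for its own values on $S$. Since $V_S$ is a norm, $\hat R\ge V-C\delta$, and (13) gives $\delta\le C\lambda$.

Every positive function on $B_1$ is the restriction of a unique product. By Corollary 2 and scaling, its simplest extension is unique. This extension is locally Lipschitz in the source values, because $\theta$ is the minimum of $1$ and a smooth function of $t$. Hence $\|\hat f-g\|\le C\lambda$.

*Part 3.* We have $\|\hat f\|\le\hat R^{1/q}\le V^{1/q}+o(1)$, and $V^{1/q}<\|f\|$. So $\|\hat f-f\|$ stays bounded away from zero. Since $\delta\to0$, the same holds for $\|\hat f-f\|_T$. ∎
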